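\documentclass[a4paper]{article}
\usepackage[top=3cm, left=2cm, bottom=3cm, right=2cm]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\allowdisplaybreaks

\DeclareMathOperator\supp{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{nota}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Portfolio liquidation in dark pools with exponential utility\\ is hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We consider the model of Kratz and Sch\"oneborn, in which $n$ assets are liquidated at an exchange with linear price impact and in a dark pool with Poisson executions. Their investor is indifferent to execution risk, and her problem reduces to a matrix differential equation. We show that, unless $\mathrm{P}=\mathrm{NP}$, this solution has no polynomial-time counterpart for an investor with exponential utility and Bachelier prices. Her optimal costs, measured by the certainty equivalent, trivially lie in an interval of length $\Theta T/\gamma$, where $\Theta$ is the total execution intensity, $T$ the horizon and $\gamma$ the risk aversion. It is strongly NP-hard to shorten this interval by any constant factor, or to approximate the costs within any fixed power of $n$. This result uses cross price impact but no market risk. Without cross price impact, weak correlations suffice to make approximation within $n^{1-\eps}$ NP-hard. If both effects are allowed, no trading rule that can be simulated in polynomial time stays within a fixed power of $n$ of the optimal costs on all instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a two-sided estimate of the value. For large positions and intensities and no market risk, it identifies the value with a best subset selection problem up to a logarithmic error.
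\end{abstract}

\section{Introduction}

An order in a dark pool avoids price impact, but it may never be executed. A trader who relies on such orders therefore bears execution risk in addition to market risk. \citet{KS15} solved the liquidation problem for a portfolio of $n$ assets with access to an exchange and a dark pool, under a criterion that penalizes market risk only. Their value function is a quadratic form, whose matrix solves an ordinary differential equation with $n(n+1)/2$ unknowns. They leave the maximization of expected utility as an open problem. With realistic parameters in mind, they also express the expectation that aversion to execution risk would have little effect on the optimal strategy \citep[Section 2.4]{KS15}.

In this paper, we ask whether their solution can be extended to expected utility. The most promising case is exponential utility with Bachelier prices. Without a dark pool, this case is equivalent to the criterion of Kratz and Sch\"oneborn and is solved by a Riccati equation \citep{SST10}. Thus the dark pool and the exponential utility are each tractable in any dimension, and their combination is still a convex problem with constant coefficients and full observation. We show that its value cannot be approximated in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. Here and below, the number of assets is part of the input, and hardness refers to the worst case.

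The source of the difficulty is that an investor with risk aversion $\gamma$ behaves as if an opponent could close the dark pool for asset $i$ at the price $\theta_i/\gamma$ per unit of time, where $\theta_i$ is the execution intensity. If the assets interact, the opponent has to select a subset of them. We make this precise by a lower and an upper bound for the value. In the absence of market risk, the bounds agree up to a logarithmic term for large positions and intensities. The upper bound comes from an explicit strategy, which treats an asset as unavailable in the dark pool as soon as it has not been executed for a short while.

We obtain three hardness results. First, the dark pool is worth between $0$ and $\Theta T/\gamma$ to the investor, where $\Theta=\sum_i\theta_i$, because with probability $e^{-\Theta T}$ it executes nothing. In markets with cross price impact and no market risk, it is NP-hard to decide near which end of this range the truth lies. The trivial estimate is thus optimal among those computable in polynomial time, including its constant. Second, in markets with both cross price impact and market risk, it is also hard to \emph{trade} well. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every trading rule that can be simulated in polynomial time misses the optimal costs by more than any given power of $n$ on some instance. Third, the value remains hard without cross price impact. For identical, weakly correlated assets, it can be made proportional to the independence number of the correlation graph, up to an arbitrarily small relative error.

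Our results are related to three lines of research. The first is optimal liquidation with dark pools, which builds on the price impact model of \citet{AC01}. The multi asset problem was introduced by \citet{KS14,KS15}. Single asset extensions include \citet{Kratz14}, \citet{HN14} and \citet{GHS18}. The strongest multi asset result known to us is due to \citet{FRSX26}. They allow for random coefficients and quadratic adverse selection costs, and they prove uniqueness for the resulting singular matrix equation. All these papers minimize expected additive costs. Exponential utility with uncertain executions has been studied for limit orders in a single asset by \citet{GLF12} and \citet{GL15}, and for a broker who uses dark and lit venues by \citet{MW25}. We are not aware of an earlier computational lower bound for dark pool liquidation.

The second line is risk-sensitive control. The interpretation of an exponential criterion as a game goes back to \citet{Jacobson73}, see also \citet{Whittle90}. Our lower bound for the value is the usual change of measure from this theory. Games against an opponent who blocks control inputs appear in networked control, e.g., in \citet{UL17}. Our reductions also need a matching upper bound, with an error that is polynomial in the dimension.

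The third line is computational complexity. Hardness results are known for stochastic programs with general constraints \citep{DS06,HKW16}, and recently for stochastic scheduling and online matching \citep{MPUZ26,TY26}. The last paper passes from hard values to hard decisions by adding one item to the instance, and we similarly add one asset. The hardness of finding sparse solutions of linear systems is due to \citet{Natarajan95} and \citet{ABSS97}, see also \citet{FKT15}. The combinatorial statement that we use, Lemma~\ref{LemSparse}, is a variant of the hardness results for overdetermined linear systems of \citet{GR09} and \citet{FGKP09}. We prove it for completeness and claim no novelty for it.

The paper is organized as follows. Section~\ref{SecModel} describes the model, and Section~\ref{SecMain} states the main results. Section~\ref{SecNoCross} treats markets without cross price impact. The results of these two sections are proven in Sections~\ref{SecProofs} and~\ref{SecProofsNoCross}, respectively. The appendix lists the results from complexity theory that we use.

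\section{Model description} \label{SecModel}

We use the market of \citet{KS15} with Bachelier prices, and we change only the objective.

\subsection{The exchange and the dark pool}

Let $W$ be an $n$-dimensional Brownian motion, and let $\pi_1,\dots,\pi_n$ be Poisson processes with intensities $\theta_1,\dots,\theta_n\ge0$. These processes are independent. The filtration $(\mathcal{F}_t)_{t\in[0,T]}$ is the usual augmentation of the one generated by $W$, $\pi$ and an independent uniform random variable, which the investor may use for randomization.

The fundamental price is $\tilde P=\tilde P(0)+\sqrt{\Sigma}\,W$ for a nonnegative definite matrix $\Sigma$. Sales at the rate $\xi$ at the exchange earn the price $\tilde P-\Lambda\xi$, where $\Lambda$ is symmetric and positive definite. The off-diagonal entries of $\Lambda$ are the \emph{cross price impact}. The dark pool order $\eta_i$ is executed in full at the price $\tilde P_i$ whenever $\pi_i$ jumps. We call every jump of $\pi_i$ an \emph{execution} of asset $i$.

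\subsection{Admissible trading strategies}

\begin{definition}
Let $x\in\R^n$ be the initial portfolio. A pair $u=(\xi,\eta)$ is \emph{admissible} if $\xi$ is progressively measurable, $\eta$ is predictable, $\E\int_0^T(\|\xi\|_2^2+\|\eta\|_2^2)\,dt<\infty$, and the position
\[
X_i(t)=x_i-\int_0^t\xi_i(s)\,ds-\int_0^t\eta_i(s)\,d\pi_i(s),\qquad i=1,\dots,n,
\]
satisfies $X(T)=0$ a.s.
\end{definition}

\citet{KS15} require higher moments. All strategies that we construct are bounded, so our results hold for their class as well.

\subsection{Cost functional}

For admissible $u$ we have $\E\sup_t\|X(t)\|_2^2<\infty$. Hence $Z(t):=\int_0^tX^\top d\tilde P$ is a continuous square-integrable martingale. By integration by parts, the initial market value of the portfolio exceeds the proceeds by
\[
\Phi:=\int_0^T\xi^\top\Lambda\xi\,dt-Z(T).
\]
Maximizing exponential utility with risk aversion $\gamma>0$ amounts to minimizing the certainty equivalent of $\Phi$:
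\begin{equation} \tag{OPT}
J(u):=\frac1\gamma\log\E\big[e^{\gamma\Phi}\big],\qquad v:=\inf_{u\text{ admissible}}J(u).
\end{equation}
Jensen's inequality gives
\begin{equation} \label{EqJensen}
J(u)\ge\E\int_0^T\xi^\top\Lambda\xi\,dt\ge0.
\end{equation}
If $u$ depends on $\pi$ only, then $Z(T)$ is Gaussian given $\pi$, and
\begin{equation} \label{EqEntropic}
J(u)=\frac1\gamma\log\E\exp\Big(\gamma\int_0^Tf(\xi,X)\,dt\Big),\qquad f(\xi,y):=\xi^\top\Lambda\xi+\frac\gamma2\,y^\top\Sigma y.
\end{equation}
The criterion of Kratz and Sch\"oneborn, with risk parameter $\gamma/2$, is $\E\int_0^Tf(\xi,X)\,dt$.

Let $v_0$ be the value when all intensities are zero. It is known explicitly \citep{SST10}, and it equals $x^\top\Lambda x/T$ if $\Sigma=0$. Let $\Theta:=\sum_i\theta_i$. With probability $e^{-\Theta T}$, independently of $W$, there is no execution. On this event, every strategy coincides with a strategy for the market without dark pool. Therefore
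\begin{equation} \label{EqTrivial}
v_0-\frac{\Theta T}{\gamma}\le v\le v_0.
\end{equation}

\subsection{Computational model}

An \emph{instance} is a rational tuple $(x,\Lambda,\Sigma,\theta_1,\dots,\theta_n,T,\gamma)$. Its \emph{size} is its binary length plus
\[
\|x\|_2+\|\Lambda\|+\|\Lambda^{-1}\|+\|\Sigma\|+\Theta+T+T^{-1}+\gamma+\gamma^{-1},
\]
where $\|\cdot\|$ is the spectral norm. A problem is \emph{strongly} NP-hard if it is NP-hard under a reduction that produces instances of polynomial size. Such hardness is not caused by exponentially large or small parameters. To \emph{approximate $v$ within the factor $K$} means to compute a number in $[v,Kv]$.

\begin{definition} \label{DefEfficient}
A \emph{trading rule} assigns an admissible strategy to every instance. It is \emph{efficient} if there is a randomized algorithm with the following property. Given an instance, a rational $t\in(0,T]$ and an integer $m\ge1$, it outputs a vector $\hat Y$ that can be coupled with $Y:=\int_0^tX(s)\,ds$ such that
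\[
\PP\big[\|\hat Y-Y\|_2>1/m\big]\le1/m.
\]
Its running time is polynomial in $m$, the size of the instance and the binary length of $t$.
\end{definition}

We thus ask only that the average position of the rule can be sampled, as it would be in a test on simulated data. The rule may be randomized and may use the whole history of prices and executions.

\section{Main results} \label{SecMain}

We first state the bounds for the value and then their consequences for computing values and strategies.

\begin{nota} \label{Nota}
\begin{enumerate}
\item[(i)] We write $[n]:=\{1,\dots,n\}$, $\Theta(S):=\sum_{i\in S}\theta_i$ for $S\subseteq[n]$, and $\|y\|_\Lambda^2:=y^\top\Lambda y$. The unit vectors are denoted by $e_i$.
\item[(ii)] We set
\[
g_S(y):=g_S^\Lambda(y):=\min\big\{\|\zeta\|_\Lambda^2\;\big|\;\zeta_i=y_i\text{ for all }i\in S\big\}
\]
and denote the minimizer by $\zeta^S(y)$.
\item[(iii)] $d_{\max}$ is the largest eigenvalue of $\Lambda^{-1}\Sigma$, and
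$\kappa:=\kappa(\Lambda):=\big(\sum_{i}\sqrt{\Lambda_{ii}(\Lambda^{-1})_{ii}}\big)^2\ge1$.
\end{enumerate}
\end{nota}

The function $\sqrt{g_S}$ is a seminorm bounded by $\|\cdot\|_\Lambda$, and $g_\emptyset=0$. For $S\neq\emptyset$, Lagrange multipliers and the Cauchy--Schwarz inequality give
\begin{equation} \label{EqDual}
g_S(y)=y_S^\top\big((\Lambda^{-1})_{SS}\big)^{-1}y_S=\max_{q\ne0,\ \supp q\subseteq S}\frac{(q^\top y)^2}{q^\top\Lambda^{-1}q}.
\end{equation}

\subsection{Bounds for the value} \label{SubSecBounds}

The central quantity is
\[
B:=\max_{S\subseteq[n]}\Big\{\frac{g_S(x)}{T}-\frac{T\,\Theta(S)}{\gamma}\Big\}\ge0.
\]
By~\eqref{EqDual}, $g_S(x)$ is the explained sum of squares in a linear regression with Gram matrix $\Lambda^{-1}$ that uses only the variables in $S$. Hence $B$ is the value of a best subset selection problem.

For $0<\delta\le T/2$, we define a strategy $u^\delta$. Let $T':=T-\delta$ and $r:=x/T'$. Let $S(t)$ be the set of assets with no execution in $(t-\delta,t]\cap[0,T]$. We set
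\begin{align*}
\xi(t)&:=\zeta^{S(t)}(r), & \eta(t)&:=X(t-)-(T'-t)\,r && \text{for }t\le T',\\
\xi(t)&:=X(T')/\delta, & \eta(t)&:=0 && \text{for }t>T'.
\end{align*}
The assets in $S(t)$ are sold at the exchange at the scheduled rate. The other assets are traded there so as to minimize the total impact costs. Every execution returns the asset concerned to the linear schedule.

\begin{theorem} \label{ThmBounds}
We always have $v\ge B$. If $0<\delta\le T/2$ and $\theta_i\delta\ge2\log(1+\theta_iT)$ for all $i$, then
\[
v\le J(u^\delta)\le B+\frac{\gamma T}{3}\,x^\top\Sigma x+\frac5\gamma\sum_{i=1}^n\log(1+\theta_iT)+4\kappa\delta\,(2+\gamma d_{\max}\delta T)\,\frac{\|x\|_\Lambda^2}{T^2}.
\]
\end{theorem}

Taking $\delta$ to be a sufficiently large multiple of $(\log N)/N$, we obtain the following asymptotic solution.

\begin{cor}
Fix an instance with $\Sigma=0$. Let $v_N$ be the value for the portfolio $\sqrt N\,x$ and the intensities $N\theta_i$. Then $v_N=NB+O(\log N)$ as $N\to\infty$, and the strategies $u^\delta$ are optimal up to $O(\log N)$.
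\end{cor}

\subsection{Hardness of the value}

\begin{theorem} \label{ThmValue}
Fix a rational $\eps\in(0,1/2)$. Consider the instances with $T=\gamma=1$, $\Sigma=0$, $x=e_1$, equal positive intensities and $(1-\eps)\Theta\le v_0\le\Theta$.
\begin{enumerate}
\item[(i)] For every fixed integer $k\ge0$, it is strongly NP-hard to distinguish
\[
v\ge(1-\eps)\Theta\qquad\text{from}\qquad v\le\eps n^{-k}\Theta.
\]
\item[(ii)] For $k=0$, this remains true if the common intensity is any fixed rational number $\vartheta>0$.
\end{enumerate}
\end{theorem}

It is thus hard to tell whether the dark pool saves almost all of the liquidation costs or almost none of them. By part~(ii), this does not require frequent executions in any single asset. Choosing $\eps$ small, we see that~\eqref{EqTrivial} cannot be improved.

\begin{cor}
Fix $c<1$ and $k\in\mathbb{N}$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm whose running time is polynomial in the size of the instance can always compute an interval of length $c\,\Theta T/\gamma$ that contains $v$. Nor can such an algorithm always approximate $v$ within the factor $n^k$.
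\end{cor}

\subsection{Hardness of nearly optimal trading}

A hard value does not rule out good strategies. Indeed, in the instances that we construct for Theorem~\ref{ThmValue}~(i), the strategy $u^\delta$ is optimal up to $\eps n^{-k}\Theta$, because it suffices to react when executions fail to arrive. With market risk, the investor must decide in advance whether to build a hedge that she may be unable to unwind cheaply.

\begin{theorem} \label{ThmStrategy}
Fix $k\in\mathbb{N}$. If an efficient trading rule satisfies $J(u)\le n^kv$ on all instances, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{remark}
The instances behind Theorem~\ref{ThmStrategy} have cross price impact, two perfectly correlated assets and one asset with intensity zero. We do not know whether the theorem holds for diagonal $\Lambda$. Moreover, all our hardness results rely on the weight that exponential utility gives to rare events. They do not contradict the view of Kratz and Sch\"oneborn that execution risk is secondary for realistic parameters, and they do not cover mean-variance criteria.
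\end{remark}

\section{Markets without cross price impact} \label{SecNoCross}

In this section, $T=\gamma=1$ and $\Lambda$ is a multiple of the identity.

\subsection{Single asset liquidation}

Aversion to execution risk can matter already for $n=1$. The optimal strategy $u^{\mathrm{KS}}$ of \citet[Section 4.1]{KS15} postpones trading at the exchange, which is expensive if no execution occurs.

\begin{prop} \label{PropSingle}
Let $n=1$, $\Lambda=1$, $\Sigma=0$, $\theta_1=\theta>0$ and $x=\sqrt\theta$. Then
\[
v\le\log(1+\theta),\qquad v_0=\theta,\qquad J(u^{\mathrm{KS}})\ge\theta^2/2-\theta.
\]
\end{prop}

For $\theta>4$, our investor would rather give up the dark pool than follow $u^{\mathrm{KS}}$.

\subsection{Portfolio liquidation}

The position in Proposition~\ref{PropSingle} is critical, in the sense that both subsets attain the maximum in the definition of $B$. If many assets are close to this threshold, weak correlations decide which subset is the most dangerous one.

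Let $G$ be a graph on $[n]$ with adjacency matrix $A_G$, independence number $\alpha(G)$ and degrees at most $\Delta$, where $\Delta\ge1$. For $\eps\in(0,1)$, we set
\[
\rho:=\frac{\eps}{4\Delta^2},\qquad s:=\eps\rho,\qquad b:=s(1-\rho),\qquad \bar x:=1-\frac b6,
\]
and we choose $\theta>0$ with $(\Delta+1)\log(1+\theta)\le\eps\theta s\rho/3$. We consider the market
\begin{equation} \label{EqGraphMarket}
\Lambda=\theta I,\qquad\Sigma=2\theta s\,(I-\rho A_G),\qquad\theta_i=\theta,\qquad x_i=\bar x\qquad(i\in[n]).
\end{equation}
All assets have the same price impact, volatility, intensity and initial position. Adjacent assets have correlation $-\rho$, and all other pairs are uncorrelated.

\begin{theorem} \label{ThmGraph}
In the market~\eqref{EqGraphMarket},
\[
(1-\eps)\,\alpha(G)\le\frac{3v}{\theta s\rho}\le(1+\eps)\,\alpha(G).
\]
\end{theorem}

\begin{cor} \label{CorGraph}
\begin{enumerate}
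\item[(i)] For every $\beta\in(0,1)$, it is strongly NP-hard to approximate $v$ within the factor $n^{1-\beta}$ in markets of the form~\eqref{EqGraphMarket}.
\item[(ii)] There are a constant $c>1$ and fixed rational values of $\theta,s,\rho,\bar x$ for which it is NP-hard to approximate $v$ within the factor $c$, even if every asset is correlated with at most three others.
\end{enumerate}
\end{cor}

\section{Proofs of the main results} \label{SecProofs}

Replacing $(\Lambda,\Sigma,\gamma)$ by $(\gamma\Lambda,\gamma^2\Sigma,1)$ multiplies $J$ and all terms in Theorem~\ref{ThmBounds} by $\gamma$. We therefore assume $\gamma=1$ from now on.

\subsection{Proof of Theorem~\ref{ThmBounds}}

We prove the lower bound in a more general form, which we need again later.

\begin{lem} \label{LemLower}
Let $S\subseteq[n]$ and $t\in[0,T)$. Let $\mu:[0,T]\to\R^n$ be a bounded Borel function that vanishes on $[0,t)$. Then there is a probability measure $\Q\ll\PP$ that equals $\PP$ on $\mathcal{F}_t$, under which no asset in $S$ is executed in $(t,T]$, and such that every admissible $u$ satisfies
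\begin{equation} \label{EqLower1}
J(u)\ge\E_\Q\int_0^T\Big(\xi^\top\Lambda\xi+X^\top\Sigma\mu-\frac12\mu^\top\Sigma\mu\Big)ds-(T-t)\,\Theta(S).
\end{equation}
In particular,
\begin{equation} \label{EqLower2}
J(u)\ge\frac{\E\big[g_S(X(t))\big]}{T-t}-(T-t)\,\Theta(S).
\end{equation}
\end{lem}

\begin{proof}
Let $\Q$ have the density
\[
\mathcal{E}:=e^{(T-t)\Theta(S)}\,1_{\{\pi_i(T)=\pi_i(t)\text{ for all }i\in S\}}\exp\Big(-\int_0^T\mu^\top d\tilde P-\frac12\int_0^T\mu^\top\Sigma\mu\,ds\Big).
\]
Then $\E[\mathcal{E}\,|\,\mathcal{F}_t]=1$. The density process is the product of a martingale of finite variation and a stochastic exponential driven by $W$. By Girsanov's theorem, $W+\int_0^\cdot\sqrt\Sigma\,\mu\,ds$ is a $\Q$-Brownian motion.

As $\mathcal{E}\in L^2(\PP)$, we have $\E_\Q\sup_s\|X(s)\|_2<\infty$. By the Burkholder--Davis--Gundy inequality, $Z+\int_0^\cdot X^\top\Sigma\mu\,ds$ is thus a $\Q$-martingale. Hence
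\[
\E_\Q[\Phi]=\E_\Q\int_0^T\big(\xi^\top\Lambda\xi+X^\top\Sigma\mu\big)ds\in(-\infty,\infty],\qquad
\E_\Q[\log\mathcal{E}]=(T-t)\Theta(S)+\frac12\int_0^T\mu^\top\Sigma\mu\,ds.
\]
Inequality~\eqref{EqLower1} follows from $J(u)\ge\log\E_\Q[e^\Phi/\mathcal{E}]\ge\E_\Q[\Phi-\log\mathcal{E}]$.

Now take $\mu=0$. Under $\Q$ we have $\int_t^T\xi_i\,ds=X_i(t)$ for $i\in S$, so
\[
\int_t^T\xi^\top\Lambda\xi\,ds\ge\frac1{T-t}\Big\|\int_t^T\xi\,ds\Big\|_\Lambda^2\ge\frac{g_S(X(t))}{T-t}.
\]
As $\Q=\PP$ on $\mathcal{F}_t$, we obtain~\eqref{EqLower2}.
\end{proof}

For the upper bound, we need to control the time that an asset spends in $S(t)$. The relevant exponential moment is the critical one, and it grows only polynomially in the intensity.

\begin{lem} \label{LemIdle}
Let $L_i$ be the Lebesgue measure of $\{t\in[0,T]\,|\,i\in S(t)\}$. If $\theta_i\delta\ge2\log(1+\theta_iT)$, then
$\E[e^{\theta_iL_i}]\le(1+\theta_iT)^5$.
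\end{lem}

\begin{proof}
We drop the index $i$, assume $\theta>0$ and write $z:=\theta T$. The event of no execution contributes $1$ to the expectation. The configuration of exactly $k\ge1$ executions at times $t_1<\dots<t_k$ has density $\theta^ke^{-\theta T}$. Its gaps $a_j:=t_{j+1}-t_j$ satisfy
\[
T-L\ge\sum_{j<k}\min(a_j,\delta),\qquad 1\le\exp\Big(1-\sum_{j<k}\frac{a_j}T\Big).
\]
Integrating over $t_1\in[0,T]$ and $a_1,\dots,a_{k-1}>0$, we obtain
\[
\E[e^{\theta L}]\le1+ez\sum_{k\ge1}\beta^{k-1},\qquad\beta:=\int_0^\infty\theta\,e^{-\theta\min(a,\delta)-a/T}\,da.
\]
By the assumption on $\delta$,
\[
\beta\le\frac z{1+z}+ze^{-\theta\delta}\le\frac z{1+z}+\frac z{(1+z)^2}=1-\frac1{(1+z)^2}.
\]
Hence $\E[e^{\theta L}]\le1+ez(1+z)^2\le(1+z)^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmBounds}]
The lower bound is~\eqref{EqLower2} for $t=0$.

For the upper bound, let $D(t):=X(t)-(T'-t)^+r$ be the deviation of $u^\delta$ from the schedule. Let $t\le T'$. The vector $r-\xi(t)$ vanishes on $S(t)$, so it is $\Lambda$-orthogonal to the minimizer $\xi(t)$. Therefore $\|r-\xi(t)\|_\Lambda\le\|r\|_\Lambda$, and
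\[
|r_i-\xi_i(t)|\le\sqrt{(\Lambda^{-1})_{ii}}\;\|r\|_\Lambda.
\]
On $[0,T']$, the component $D_i$ starts at zero and is reset to zero by every execution of asset $i$. In between, its derivative is $r_i-\xi_i$. This derivative vanishes before the first execution, and also whenever the latest execution lies at least $\delta$ in the past. Thus $|D_i(t)|\le\delta\sqrt{(\Lambda^{-1})_{ii}}\,\|r\|_\Lambda$. The triangle inequality and $T'\ge T/2$ give
\begin{equation} \label{EqDeviation}
\|D(t)\|_\Lambda^2\le\kappa\delta^2\|r\|_\Lambda^2\le4\kappa\delta^2\,\frac{\|x\|_\Lambda^2}{T^2}.
\end{equation}
On $[T',T]$, the process $D=X$ moves linearly to zero. Hence~\eqref{EqDeviation} holds on $[0,T]$, and $u^\delta$ is bounded and admissible.

For $t\le T'$, the impact costs accrue at the rate $g_{S(t)}(x)/T'^2$. We have
\[
\frac{g_S(x)}{T^2}\le\frac BT+\Theta(S),\qquad g_S(x)\le\|x\|_\Lambda^2,\qquad T'\Big(\frac1{T'^2}-\frac1{T^2}\Big)\le\frac{4\delta}{T^2}.
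\]
The impact costs on $[T',T]$ are $\|D(T')\|_\Lambda^2/\delta$. Using~\eqref{EqDeviation} and $\kappa\ge1$, we obtain
\[
\int_0^T\xi^\top\Lambda\xi\,dt\le B+\sum_{i=1}^n\theta_iL_i+8\kappa\delta\,\frac{\|x\|_\Lambda^2}{T^2}.
\]
Furthermore, $\frac12X^\top\Sigma X\le((T'-t)^+)^2\,r^\top\Sigma r+d_{\max}\|D\|_\Lambda^2$, and therefore
\[
\frac12\int_0^TX^\top\Sigma X\,dt\le\frac T3\,x^\top\Sigma x+4\kappa\delta^2d_{\max}T\,\frac{\|x\|_\Lambda^2}{T^2}.
\]
The $L_i$ are independent, so the assertion follows from~\eqref{EqEntropic} and Lemma~\ref{LemIdle}.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmValue}}

We start with the combinatorial ingredient. It combines a standard encoding of Label Cover with gap amplification by linear combinations, in the manner of \citet{GR09} and \citet{FGKP09}.

\begin{lem} \label{LemSparse}
For every $\eps\in(0,1/2)$ there is an integer $c$ with the following property. Given an integer matrix $A$ with $n$ columns, at most $n^2$ rows and entries in $[-c,c]$, it is NP-hard to distinguish between the following cases.
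\begin{enumerate}
\item[(a)] There is $q\in[-c,c]^n$ with $q_1=1$, $Aq=0$ and $|\supp q|\le\eps n$.
\item[(b)] Every $q\in\R^n$ with $q_1=1$ and $\|Aq\|_\infty\le1/c$ satisfies $|\supp q|>(1-\eps)n$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\beta\in(0,1)$ with $e^{-\eps/(4\beta)}\le\eps/4$, and then $R\ge4/\eps$ as in Theorem~\ref{ThmLabelCover}. We define the constants
\[
\ell:=\lfloor\eps R/2\rfloor\ge\eps R/4,\qquad m:=\lceil8/\eps\rceil,\qquad\tau:=\frac1{12R^2},\qquad c:=\max(\ell m,12R^2).
\]
Consider a Label Cover instance with edge set $E$ and maps $p_e$, and let $N:=R|E|$. The vector $q$ consists of $q_1$, of $N$ coordinates $y_{e,a}$ with $(e,a)\in E\times[R]$, and of coordinates $w_{j,h}$ with $j\in(E\times[R])^\ell$ and $h\in[m]^\ell$. Thus $n=1+N+(Nm)^\ell$ is polynomial in $|E|$, and $1+N\le\eps n/4$. The rows of $A$ express the equations
\begin{align}
\sum_{a}y_{e,a}&=q_1 &&\text{for all }e, \label{EqLC1}\\
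y_{e,a}&=y_{e',a} &&\text{for all $a$, if $e,e'$ share their left endpoint}, \label{EqLC2}\\
\sum_{a:\,p_e(a)=b}y_{e,a}&=\sum_{a:\,p_{e'}(a)=b}y_{e',a} &&\text{for all $b$, if $e,e'$ share their right endpoint}, \label{EqLC3}\\
w_{j,h}&=h_1y_{j_1}+\dots+h_\ell y_{j_\ell} &&\text{for all }j,h. \label{EqLC4}
\end{align}

Suppose that some labeling satisfies all edges. Set $q_1=1$. Set $y_{e,a}=1$ if $a$ is the label of the left endpoint of $e$, and $y_{e,a}=0$ otherwise. Define $w$ by~\eqref{EqLC4}. Then $Aq=0$ and $\|q\|_\infty\le c$. A fraction $1/R$ of the $y$-coordinates is nonzero, and hence at most a fraction $\ell/R\le\eps/2$ of the $w$-coordinates. This gives~(a).

Suppose now that no labeling satisfies more than $\beta|E|$ edges. Let $q_1=1$, and let all equations hold up to an error of at most $\tau$. We call $y_{e,a}$ \emph{large} if $y_{e,a}\ge3\tau$. For an edge $e$, let $\mathcal{L}_e$ be the set of labels $a$ such that $y_{e',a}$ is large for every edge $e'$ with the same left endpoint as $e$. This set depends only on that endpoint.

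At each right vertex, fix an incident edge $e'$. By~\eqref{EqLC1}, there is a label $b$ with $\sum_{a:\,p_{e'}(a)=b}y_{e',a}\ge(1-\tau)/R$. We assign this label to the vertex. By~\eqref{EqLC3}, every edge $e$ at the vertex satisfies
\[
\sum_{a:\,p_e(a)=b}y_{e,a}\ge\frac{1-\tau}R-\tau\ge\frac1{2R}.
\]
Hence there is a label $a$ with $p_e(a)=b$ and $y_{e,a}\ge1/(2R^2)=6\tau$. By~\eqref{EqLC2}, $a\in\mathcal{L}_e$. If every left vertex draws its label uniformly from its set, the edge $e$ is therefore satisfied with probability at least $1/|\mathcal{L}_e|$. Thus $\sum_e1/|\mathcal{L}_e|\le\beta|E|$, and the Cauchy--Schwarz inequality gives $\sum_e|\mathcal{L}_e|\ge|E|/\beta$. At least a fraction $1/(\beta R)$ of the $y$-coordinates is therefore large.

Choose $(j,h)$ uniformly at random. The probability that none of $y_{j_1},\dots,y_{j_\ell}$ is large is at most $e^{-\ell/(\beta R)}\le\eps/4$. Suppose that $y_{j_i}$ is large, and fix all coefficients except $h_i$. Then at most one value of $h_i$ puts the right hand side of~\eqref{EqLC4} into $[-\tau,\tau]$, which is necessary for $w_{j,h}=0$. Hence at most a fraction $\eps/4+1/m$ of the $w$-coordinates vanishes. In total, $q$ has at most $(\eps/4+\eps/4+\eps/8)\,n<\eps n$ zeros. This gives~(b).
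\end{proof}

Next, we turn $A$ into a price impact matrix.

\begin{prop} \label{PropMatrix}
Fix a rational $\eps\in(0,1/2)$. Consider rational positive definite $n\times n$ matrices $\Gamma$ with $1-\eps\le\Gamma_{11}\le1$, for which $\|\Gamma\|$, $\|\Gamma^{-1}\|$ and the binary length are bounded by a suitable polynomial in $n$. It is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] There is $S\subseteq[n]$ with $|S|\le\eps n$ and $g_S^\Gamma(e_1)\ge1-\eps$.
\item[(b)] For all $S\subseteq[n]$, we have $g_S^\Gamma(e_1)\le\dfrac{|S|}{(1-\eps)n}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $A$ and $c$ be as in Lemma~\ref{LemSparse}. We set $M:=\lceil c^2n/\eps\rceil$ and
\[
\Gamma:=\big(e_1e_1^\top+MA^\top A+M^{-1}I\big)^{-1}.
\]
The eigenvalues of $\Gamma^{-1}$ lie in $[1/M,\,2+Mc^2n^3]$. By~\eqref{EqDual}, $g_S^\Gamma(e_1)=0$ if $1\notin S$, and otherwise
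\[
\frac1{g_S^\Gamma(e_1)}=\min\Big\{1+M\|Aq\|_2^2+\frac{\|q\|_2^2}M\;\Big|\;q_1=1,\ \supp q\subseteq S\Big\}.
\]
In particular, $g_S^\Gamma(e_1)\le g_{[n]}^\Gamma(e_1)=\Gamma_{11}\le1$.

In case~(a) of the lemma, the minimum is at most $1+\eps$ for $S=\supp q$. This gives~(a), and also $\Gamma_{11}\ge1-\eps$. In case~(b) of the lemma, we have $g_S^\Gamma(e_1)\le c^2/M\le1/n$ whenever $1\le|S|\le(1-\eps)n$. For the remaining sets $S$, the inequality in~(b) is trivial. Finally, if $\Gamma_{11}<1-\eps$, we are in case~(b). We then output the $1\times1$ matrix $\Gamma=1$ instead, which also satisfies~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmValue}]
(i) Let $\Gamma$ be as in Proposition~\ref{PropMatrix} for $\eps':=\eps/3$. For a number $\theta\ge10$, we set $\theta_i:=\theta$, so that $\Theta=n\theta$, and
\[
\Lambda:=(1-\eps')\,\Theta\,\Gamma.
\]
Then $(1-\eps')^2\Theta\le v_0\le(1-\eps')\Theta$. In case~(a), Theorem~\ref{ThmBounds} yields
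\[
v\ge B\ge(1-\eps')^2\Theta-\eps'\Theta\ge(1-\eps)\Theta.
\]
In case~(b), we have $g_S^\Lambda(e_1)\le\theta|S|$ for all $S$, so $B=0$. With $\delta:=2\log(1+\theta)/\theta\le1/2$, Theorem~\ref{ThmBounds} yields
\[
v\le J(u^\delta)\le(5+16\kappa)\,n\log(1+\theta).
\]
The number $\kappa=\kappa(\Gamma)\le n^2\|\Gamma\|\|\Gamma^{-1}\|$ does not depend on $\theta$. If $\theta$ is a sufficiently large polynomial in $n$, we therefore have
\begin{equation} \label{EqSlack}
J(u^\delta)+1\le\eps n^{-k}\Theta
\end{equation}
in case~(b). The instance has polynomial size.

(ii) We carry out the construction of~(i) with $k=0$ and $\theta=m\vartheta$, for a polynomially large integer $m$. Then we replace each asset $i$ by $m$ copies $(i,1),\dots,(i,m)$ with intensity $\vartheta$. This does not change $\Theta$. Let $\Pi:\R^{nm}\to\R^n$ add up the copies of each asset. The new market has the portfolio $\hat x:=e_{(1,1)}$ and the price impact matrix
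\[
\hat\Lambda:=\Pi^\top\Lambda\Pi+\nu I,
\]
where $0<\nu\le\eps'\Theta$ is chosen below. Its value without dark pool is $v_0+\nu\in[(1-\eps)\Theta,\Theta]$.

If $\zeta$ agrees with $\hat x$ on $S\times[m]$, then $\Pi\zeta$ agrees with $e_1$ on $S$. Hence $g^{\hat\Lambda}_{S\times[m]}(\hat x)\ge g_S^\Lambda(e_1)$, and the lower bound in case~(a) persists.

In case~(b), the executions of the copies of asset $i$ together form a Poisson process with intensity $\theta$. We compute $u^\delta=(\xi,\eta)$ from these processes. Up to time $T'$, we trade the copy $(i,1)$ at the rate $\xi_i$ and place the order $\eta_i$ for every copy of $i$. Afterwards, we liquidate all positions at constant speed. The resulting rate $\hat\xi$ satisfies $\Pi\hat\xi=\xi$, so the costs exceed those of $u^\delta$ pathwise by $\nu\int_0^1\|\hat\xi\|_2^2\,dt$.

Each execution under $u^\delta$ only cancels the deviation accumulated since the previous execution of that asset. The total dark pool volume in asset $i$ is thus at most $\int_0^{T'}|r_i-\xi_i|\,dt$. Consequently, the new positions, and hence $\hat\xi$, are bounded by a deterministic polynomial in $n$ that does not depend on $\nu$. For a polynomially small $\nu$, the additional costs are at most $1$. By~\eqref{EqSlack}, the new value is at most $\eps\Theta$.
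\end{proof}

\subsection{Proof of Theorem~\ref{ThmStrategy}}

Let $\Gamma$ be as in Proposition~\ref{PropMatrix} for $\eps:=1/400$. We add an asset with index $0$ and write vectors as $y=(y_0,y')\in\R\times\R^n$. For a large integer $N$, we consider the instance with $T=\gamma=1$ and
\begin{gather*}
x=e_0,\qquad\theta_0=0,\qquad\theta_1=\dots=\theta_n=\theta:=N^{20},\qquad\Theta=n\theta,\\
y^\top\Lambda y=Ny_0^2+\frac\Theta8\,\|y'\|_\Gamma^2,\qquad y^\top\Sigma y=N^{10}\,\|y'+y_0e_1\|_\Gamma^2.
\end{gather*}
The number $\kappa=\kappa(\Lambda)=(1+\sqrt{\kappa(\Gamma)})^2$ is polynomially bounded in $n$ and does not depend on $N$. We let $N$ be a polynomial in $n$ that is so large that
\begin{equation} \label{EqN}
N\ge5000,\qquad N\ge4(n+1)^k,\qquad N\ge(5+96\kappa)\,n\log(1+\theta).
\end{equation}

Selling one share of asset $1$ hedges the initial position perfectly. We show that a good strategy avoids this hedge in case~(a) of Proposition~\ref{PropMatrix} and uses it in case~(b). Let $u$ be any admissible strategy with $J(u)\le(n+1)^kv$, let $X=(X_0,X')$ be its position, and set
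\[
H:=N^2\int_0^{N^{-2}}X'(t)\,dt.
\]

\begin{lem} \label{LemNoHedge}
In case~(a), $\PP\big[\|H+e_1\|_\Gamma\le1/3\big]\le1/10$.
\end{lem}

\begin{proof}
Liquidation at constant speed gives $v\le N+N^{10}/6\le N^{10}$. Hence $J(u)\le N^{11}$. Let $S\subseteq[n]$ be as in case~(a). Then $\Theta(S)\le\eps\Theta$ and $g_S^\Lambda(y)=\frac\Theta8g_S^\Gamma(y')$. By~\eqref{EqLower2}, we have for all $t<1$
\[
\E\big[g_S^\Gamma(X'(t))\big]\le\frac8\Theta\big(N^{11}+\eps\Theta\big)\le9\eps.
\]
By convexity, $\E[g_S^\Gamma(H)]\le9\eps$. If $\|H+e_1\|_\Gamma\le1/3$, then
\[
\sqrt{g_S^\Gamma(H)}\ge\sqrt{g_S^\Gamma(e_1)}-\|H+e_1\|_\Gamma\ge\sqrt{1-\eps}-\frac13\ge\frac12.
\]
By Markov's inequality, this has probability at most $36\eps<1/10$.
\end{proof}

\begin{lem} \label{LemHedge}
In case~(b), $v\le4N$ and $\PP\big[\|H+e_1\|_\Gamma\le1/10\big]\ge9/10$.
\end{lem}

\begin{proof}
We first construct a cheap strategy that depends on $\pi$ only. Let $h:=N^{-10}$. During $[0,h]$ we do not trade at the exchange, and we offer one share of asset $1$ in the dark pool until it is sold. Then $\int_0^hf\,dt\le1/2$. With probability $e^{-\theta h}=e^{-N^{10}}$, the share is not sold by time $h$. In that event we liquidate at constant speed, which gives
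\[
\int_h^1f\,dt\le2N+N^{10}/6\le N^{10}.
\]

Otherwise, we hold $z:=e_0-e_1$ at time $h$, and $z^\top\Sigma z=0$. We then start the strategy $u^\delta$ with horizon $1-h\in[1/2,1]$ and $\delta:=2\log(1+\theta)/\theta$. By~(b), $g_S^\Lambda(z)\le N+\Theta(S)/4$ for all $S\subseteq\{0,\dots,n\}$. Hence $B\le2N$ for this position and horizon. Moreover, $\|z\|_\Lambda^2\le\Theta$ and
\[
y^\top\Sigma y\le2N^{10}\big(y_0^2+\|y'\|_\Gamma^2\big)\le N^{10}\,y^\top\Lambda y,
\]
so that $d_{\max}\delta\le1$. By Theorem~\ref{ThmBounds} and~\eqref{EqN}, the certainty equivalent of the remaining costs is at most
\[
2N+5n\log(1+\theta)+48\kappa\delta\Theta=2N+(5+96\kappa)\,n\log(1+\theta)\le3N.
\]
As $\pi$ has independent increments, \eqref{EqEntropic} gives $e^v\le e^{1/2}(1+e^{3N})$. Thus $v\le4N$.

We return to the strategy $u$, which now satisfies $J:=J(u)\le N^2$. By~\eqref{EqJensen}, $\E\int_0^1\xi_0^2\,dt\le N$. As $\theta_0=0$, the Cauchy--Schwarz inequality gives $\E\sup_{t\le N^{-2}}|X_0(t)-1|^2\le1/N$. Hence
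\begin{equation} \label{EqHold}
\PP\Big[\sup_{t\le N^{-2}}|X_0(t)-1|>\frac1{20}\Big]\le\frac{400}N.
\end{equation}

Since $u$ may react to prices, we cannot use~\eqref{EqEntropic} to bound its market risk. We use the weak-type estimate for the quadratic variation instead \citep[cf.][]{Burkholder66}. We have $Z(1)^-\le\Phi^+\le J+e^{\Phi-J}$ and $\E[Z(1)]=0$. Therefore
\[
\E|Z(1)|=2\,\E[Z(1)^-]\le2(J+1)\le4N^2.
\]
Let $a:=N^3$ and $\sigma:=\inf\{t\,|\,|Z(t)|\ge a\}\wedge1$. As $Z$ is continuous, $\E\langle Z\rangle(\sigma)=\E[Z(\sigma)^2]\le a\,\E|Z(1)|$. With Doob's maximal inequality, we obtain
\begin{equation} \label{EqQV}
\PP\big[\langle Z\rangle(1)>a^2\big]\le\PP[\sigma<1]+\frac{\E\langle Z\rangle(\sigma)}{a^2}\le\frac{2\,\E|Z(1)|}a\le\frac8N.
\end{equation}
Here $\langle Z\rangle(1)=N^{10}\int_0^1\|X'+X_0e_1\|_\Gamma^2\,dt$. Outside the events in~\eqref{EqHold} and~\eqref{EqQV}, we thus have
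\[
\|H+e_1\|_\Gamma\le\Big(N^2\int_0^{N^{-2}}\|X'+X_0e_1\|_\Gamma^2\,dt\Big)^{1/2}+\frac{\|e_1\|_\Gamma}{20}\le\frac1N+\frac1{20}\le\frac1{10}.
\]
The two events have total probability at most $408/N<1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmStrategy}]
The instance above has $n+1$ assets and polynomial size. We apply the trading rule to it and run the algorithm of Definition~\ref{DefEfficient} with $t=N^{-2}$ and a polynomially large $m\ge10N^2(1+\|\Gamma\|)$. In polynomial time, this yields a vector $\hat H$ that satisfies $\|\hat H-H\|_\Gamma\le1/10$ with probability at least $9/10$, in a suitable coupling. We answer ``case~(b)'' if $\|\hat H+e_1\|_\Gamma\le1/5$, and ``case~(a)'' otherwise. By Lemmas~\ref{LemNoHedge} and~\ref{LemHedge}, the answer is correct with probability at least $4/5$. Proposition~\ref{PropMatrix} now implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

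\section{Proofs of the results of Section~\ref{SecNoCross}} \label{SecProofsNoCross}

If $\tau$ is the first jump time of a Poisson process with intensity $\theta$, then
\begin{equation} \label{EqFirstJump}
\E\big[e^{\theta(\tau\wedge1)}\big]=1+\theta.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{PropSingle}]
We have $v_0=x^2=\theta$. Suppose that we sell at the rate $\sqrt\theta$ and offer the whole remaining position in the dark pool, until the first execution time $\tau$. Then $\Phi=\theta(\tau\wedge1)$, and~\eqref{EqFirstJump} gives $v\le\log(1+\theta)$.

Until time $\tau$, the position under $u^{\mathrm{KS}}$ is $x(e^\theta-e^{\theta t})/(e^\theta-1)$, see \citet[Section 4.1]{KS15}. The event $\{\tau>1\}$ has probability $e^{-\theta}$, and on this event $\Phi=\frac\theta2\coth(\frac\theta2)\,x^2\ge\theta^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmGraph}]
We write $\alpha:=\alpha(G)$. As $\rho\|A_G\|\le\rho\Delta\le1/4$, the matrix $\Sigma$ is positive definite.

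For the upper bound, let
\[
y(t):=\bar x\,\frac{\sin(\sqrt b\,(1-t))}{\sin\sqrt b}.
\]
Since $\bar x=1-b/6\le\sin(\sqrt b)/\sqrt b$, we have $0\le y(t)\le1-t$ and $\dot y^2+by^2\le1$. We let each asset $i$ follow $y$ until its first execution time $\tau_i$, at which its remaining position is sold in the dark pool. Let $U=U(t)$ be the set of assets with $\tau_i>t$, and let $e(U)$ be the number of edges within $U$. Removing one endpoint of each of these edges leaves an independent set, so $|U|-2e(U)\le\alpha$. Hence
\[
\frac{f(\xi,X)}\theta=|U|\,(\dot y^2+by^2)+s\rho\,y^2\big(|U|-2e(U)\big)\le|U|+s\rho\,(1-t)^2\alpha.
\]
We have $\int_0^1|U(t)|\,dt=\sum_i\tau_i\wedge1$ and $n\le(\Delta+1)\alpha$. By~\eqref{EqEntropic}, \eqref{EqFirstJump} and the choice of $\theta$,
\[
v\le\frac{\theta s\rho}3\,\alpha+n\log(1+\theta)\le(1+\eps)\,\frac{\theta s\rho}3\,\alpha.
\]

For the lower bound, let $S$ be a maximum independent set with indicator vector $1_S$. We apply~\eqref{EqLower1} with starting time $0$ and
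\[
\mu(t):=(1-t)\,(I-\rho A_G)^{-1}1_S.
\]
Then $\Sigma\mu(t)=2\theta s(1-t)1_S$. We have $1_S^\top A_G1_S=0$ and
\[
(I-\rho A_G)^{-1}=I+\rho A_G+\rho^2A_G(I-\rho A_G)^{-1}A_G.
\]
It follows that
\[
\frac12\int_0^1\mu^\top\Sigma\mu\,dt=\frac{\theta s}3\,1_S^\top(I-\rho A_G)^{-1}1_S\le\frac{\theta s}3\,(1+2\rho^2\Delta^2)\,\alpha.
\]
For $i\in S$, we have $X_i(t)=\int_t^1\xi_i$ and $\int_0^1\xi_i=\bar x$ under $\Q$. The function $\varphi(t):=\frac13-(1-t)^2$ satisfies $\int_0^1\varphi=0$ and $\int_0^1\varphi^2=\frac4{45}$. By Fubini's theorem and Jensen's inequality,
\[
\int_0^1\big(\xi_i^2+2s(1-t)X_i\big)dt=\int_0^1\Big(\xi_i+\frac{s\varphi}2\Big)^2dt+\frac{2s\bar x}3-\frac{s^2}{45}\ge\bar x^2+\frac{2s\bar x}3-\frac{s^2}{45}.
\]
We drop the impact costs of the assets outside $S$. Using $\bar x^2\ge1-b/3$ and $\bar x\ge1-s/6$, we obtain
\begin{align*}
\frac v{\theta\alpha}&\ge\bar x^2+\frac{2s\bar x}3-\frac{s^2}{45}-\frac s3(1+2\rho^2\Delta^2)-1\\
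&\ge\frac{s\rho}3\Big(1-\frac{2s}{5\rho}-2\rho\Delta^2\Big)=\frac{s\rho}3\Big(1-\frac{9\eps}{10}\Big).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorGraph}]
For~(i), we take $\eps=1/2$ and $\Delta=n$. Then $\theta$ can be chosen polynomial in $n$, and the instance has polynomial size. By Theorem~\ref{ThmGraph}, an approximation of $v$ within $n^{1-\beta}$ yields an approximation of $\alpha(G)$ within $3n^{1-\beta}$. For large $n$, this is at most $n^{1-\beta/2}$, and Theorem~\ref{ThmIndependent}~(i) applies.

For~(ii), let $c_0$ be as in Theorem~\ref{ThmIndependent}~(ii). We take $\Delta=3$ and choose $c>1$ and a rational $\eps>0$ with $c(1+\eps)/(1-\eps)\le c_0$. Then $\theta,s,\rho,\bar x$ can be chosen independently of $G$, and an approximation of $v$ within $c$ yields an approximation of $\alpha(G)$ within $c_0$.
\end{proof}

\appendix

\section*{Appendix}

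\section{Results from complexity theory}

A \emph{Label Cover} instance with alphabet $[R]$ consists of a bipartite graph without isolated vertices, with edge set $E\ne\emptyset$, and of a map $p_e:[R]\to[R]$ for each edge $e$. A labeling assigns an element of $[R]$ to every vertex. It \emph{satisfies} $e$ if $p_e$ maps the label of the left endpoint of $e$ to the label of the right endpoint. The next statement combines the PCP theorem \citep{ALMSS98} with the parallel repetition theorem \citep{Raz98}.

\begin{theorem} \label{ThmLabelCover}
For every $\beta\in(0,1)$ and every sufficiently large fixed $R$, it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which no labeling satisfies more than $\beta|E|$ edges.
\end{theorem}

Part~(i) of the following theorem is due to \citet{Hastad99} and \citet{Zuckerman07}. For part~(ii), see \citet{AK00}.

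\begin{theorem} \label{ThmIndependent}
\begin{enumerate}
\item[(i)] For every $\beta\in(0,1)$, it is NP-hard to approximate the independence number of a graph with $n$ vertices within the factor $n^{1-\beta}$.
\item[(ii)] There is a constant $c_0>1$ such that it is NP-hard to approximate the independence number of a graph with degrees at most three within the factor $c_0$.
\end{enumerate}
\end{theorem}

\end{document}
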